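# Reachable Distributions and Optimal Tracking Error of Stochastic Oscillators under Weak Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how closely one common input can hold the phase density of identical, uncoupled, noisy oscillators to a rotating target. Ito, Kume, and Ishii showed that the averaged Fokker–Planck equation reaches a target if, among other conditions, every harmonic of its logarithmic derivative occurs in the phase sensitivity function $Z$. We treat the equation without averaging, as the noise intensity $D$ tends to zero. First, we show that no such matching is needed: if $Z\in C^2$ has at least two harmonics, periodic inputs track every density that shares the period of $Z$, with vanishing error. If $Z$ has one harmonic, we determine all positive $C^1$ densities that can be tracked. Next, we consider trigonometric polynomials $Z$, smooth noise coefficients, and positive $C^1$ targets satisfying a nondegeneracy condition. The optimal long-time $L^1$ error then has exact order $D^{1/n}$ when an explicit index $n$ of the target is finite, and exceeds every positive power of $D$ otherwise. Periodic feedforward control attains the order $D^{1/n}$, and no population-level feedback improves it. The noise coefficient may vanish on part of the circle.

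## I. Introduction

A stimulus applied to a population of neurons or clock cells reaches all of its members at once. Shaping the distribution of their phases is therefore a control problem with one scalar input and an infinite-dimensional state. Independent noise keeps flattening this distribution, so the input has to maintain the desired shape as well as create it.

Population-level feedback laws for phase densities were studied in [2], [3]. Kato et al. [4] optimized periodic inputs for an averaged noisy model, and pointed out that the few harmonics present in a phase sensitivity function limit what can be realized. Ito, Kume, and Ishii [1] gave a reachability theorem for that model, under a harmonic-by-harmonic matching condition. Their results leave open which targets the original equation can follow, and how accurately.

*Contributions:* We address both questions for weak noise.

1) We remove the averaging and the matching condition from [1, Theorem 1]. If the phase sensitivity function has minimal period $2\pi$ and at least two harmonics, every density can be tracked with an error that vanishes with the noise. With one harmonic, we give a necessary and sufficient condition on positive $C^1$ targets (Theorem 1).

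2) For finitely many harmonics, a smooth noise coefficient, and a positive target of finite index $n$, we construct periodic inputs with error $O(D^{1/n})$ (Theorem 2). Under a nondegeneracy condition, no input achieves a better order, even with unbounded amplitude and exact knowledge of the density (Theorem 4).

3) We prove exponential convergence under these weak inputs without requiring a positive diffusion coefficient (Theorem 3).

*Related work:* Lie brackets were used for finite oscillator ensembles in [5] and for ensembles of points in [6]. The alternative between one and several harmonics in Lemma 1 appears in Glutsyuk and Rybnikov [7], who applied it to phase locking. Following a nonadmissible path by oscillating inputs is a classical idea [8], and its cost in finite dimensions is estimated in terms of bracket length in [9]. Our convergence proof follows the hypocoercivity strategy of correcting a Lyapunov functional [10]; see [11] for dissipation acting on part of the domain. Our lower bound starts from the classical passage from a scalar input to its primitive [12, Section 7.1].

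*Organization:* Section II presents the model and the results of [1]. Section III treats reachability and input design. Section IV treats convergence and the lower bound. Section V gives examples, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Let $\mathcal S^1=\mathbb R/2\pi\mathbb Z$ and $\langle f,\rho\rangle=\int_{\mathcal S^1}f\rho\,d\theta$. Primes denote derivatives in $\theta$. A subscript $t$ indicates dependence on time. We identify a function $X$ with the vector field $X\partial_\theta$, write $e^X=\exp X$ for its time-one flow, and set $\mathrm{ad}_XY=[X,Y]=XY'-YX'$. An increasing diffeomorphism $\phi$ acts on densities by $\phi^*\rho=(\rho\circ\phi)\phi'$ and $\phi_*=(\phi^{-1})^*$. For smooth functions and maps, $O(\cdot)$ is meant in every $C^r$ norm. The positive constants $c,C$ may change from line to line.

## II. Oscillator Model and Existing Reachability Results

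### A. Oscillator Model in a Large Population Limit

Each oscillator obeys the Itô equation
$$d\theta=(\omega+Z(\theta)u(t))\,dt+\sqrt{2D}\,Z_w(\theta)\,dW$$
with its own Wiener process. The input $u$ is common, deterministic, and locally integrable. The target is $q(\theta-\omega t)$ for a given density $q$.

By rescaling time, and reflecting the circle if necessary, we take $\omega=1$. Put
$$a=Z_w^2,\qquad b=\frac1{2\pi}\int a\,d\theta,\qquad Z_t=Z(\cdot+t),\qquad a_t=a(\cdot+t).$$
In the rotating frame the target is $q$, and the density $\rho_t$ of $\theta(t)-t$ satisfies
$$\partial_t\rho=\mathcal L_t\rho:=-u(t)(Z_t\rho)'+D(a_t\rho)''. \tag{1}$$
By a solution of (1) we always mean this density. The optimal tracking error is
$$\mathcal E(D):=\sup_{\rho_0}\ \inf_{u}\ \limsup_{t\to\infty}\|\rho_t-q\|_1 .$$
The input may depend on $\rho_0$, so the infimum covers every population-level feedback law that produces a locally integrable signal.

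**Definition 1.** The density $q$ is *asymptotically reachable* if $\mathcal E(D)\to0$ as $D\to0$. ♢

*Overview of Main Assumptions:* Throughout, $Z,Z_w\in C^2(\mathcal S^1)$, $Z$ is nonconstant, and $Z_w\not\equiv0$. Theorems 2 and 4 require $Z$ to be a trigonometric polynomial. Theorem 2 also requires $Z_w\in C^\infty$, and Theorem 4 requires Assumption 1.

### B. Existing Results and Their Issues

For a $2\pi$-periodic input, averaging (1) in time gives
$$\partial_t\rho=-(\Gamma\rho)'+Db\rho'',\qquad \Gamma=\frac1{2\pi}\int_0^{2\pi}u(t)Z_t\,dt .$$
Let $q\in C^1$ be positive, and let $z_k$ and $c_k$ be the Fourier coefficients of $Z$ and $q'/q$. By [1, Theorem 1], an input proportional to $D$ makes $q$ stationary for the averaged equation if
$$c_k\ne0\ \Rightarrow\ z_k\neq0,\qquad \sum_{z_k\ne0}|c_k/z_k|^2<\infty. \tag{2}$$

Three issues remain.

(i) Condition (2) excludes most targets when $Z$ has few harmonics.

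(ii) The bound on the averaging error in [1, Theorem 3] is quadratic in $u/D$. For the above input and a nonuniform target, it does not tend to zero with $D$.

(iii) The exponential convergence in [1, Theorem 4] assumes $Z_w^2>0$. This fails whenever $Z_w=Z$ and $Z$ has a zero.

## III. Asymptotic Reachability and Feedforward Control Design

### A. Harmonics Generated by the Input

Define
$$S_1=\{k\in\mathbb Z:z_k\ne0\},\qquad S_{j+1}=S_j\cup\{k+l:\ k,l\in S_j,\ k\ne l\}.$$
We call the positive elements of $S_1$ the harmonics of $Z$, and set $d=\gcd S_1$. Thus $2\pi/d$ is the minimal period of $Z$.

Let $V_j$ be the space of real trigonometric polynomials with frequencies in $S_j$, and let $V_0=\{0\}$. Since $[e^{ik\theta},e^{il\theta}]=i(l-k)e^{i(k+l)\theta}$,
$$V_{j+1}=V_j+\operatorname{span}[V_j,V_j],\qquad j\ge1. \tag{3}$$
Each $X=\sum x_ke^{ik\theta}\in V_1$ is produced to first order by a real input:
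$$v_X(t):=\frac1{2\pi}\sum_{k\in S_1}\frac{x_k}{z_k}e^{-ikt},\qquad \int_0^{2\pi}v_X(t)Z_t\,dt=X. \tag{4}$$

**Lemma 1** (cf. [7]). If $Z$ has at least two harmonics, then $\bigcup_jS_j=d\mathbb Z$. Otherwise $S_j=\{0,\pm d\}$ for all $j\ge2$. ♢

*Proof.* The second claim is immediate. For the first, $S=\bigcup_j S_j$ is symmetric and closed under sums of distinct elements. Given $k\in S\setminus\{0\}$, pick $l\in S\setminus\{0,\pm k\}$. Then $k+l$ and $k-l$ are distinct elements of $S$, so $2k\in S$. Hence $S$ is the group generated by $S_1$. ∎

### B. Reachability without Averaging

We can now describe the reachable targets. The proof is in Appendix F.

**Theorem 1.**

1) Suppose that $Z$ has at least two harmonics. Then every $2\pi/d$-periodic density $q$ is asymptotically reachable. More precisely, for each $\eta>0$ and all sufficiently small $D$, some periodic input with $\|u\|_\infty\le C_\eta D$ gives
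$$\limsup_{t\to\infty}\|\rho_t-q\|_1\le\eta\quad\text{for every }\rho_0 .$$
If $Z_w^2$ is $2\pi/d$-periodic, no other density is asymptotically reachable.

2) Suppose that $Z$ has one harmonic, so that $V_2=\operatorname{span}\{1,\cos d\theta,\sin d\theta\}$. Then a positive density $q\in C^1$ is asymptotically reachable if and only if $1/q\in V_2$, or $(q'+J)/q\in V_2$ for some $J\in\mathbb R$. ♢

Every target satisfying (2) is reachable by this theorem. In case 1) with $d=1$, every density is reachable, including discontinuous ones and ones that vanish on intervals. The condition on $Z_w^2$ holds if $d=1$, if $Z_w$ is constant, or if $Z_w=Z$.

### C. Design of a Periodic Input

**Definition 2.** The *index* $n(q)$ of a positive density $q\in C^1$ is the least $n\ge1$ such that
$$\frac{q'+J}{q}\in V_n\ \text{ for some }J\in\mathbb R,\qquad\text{or}\qquad \frac1q\in V_{n-1}. \tag{5}$$
If there is no such $n$, we set $n(q)=\infty$. ♢

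A target of finite index is smooth. The first alternative in (5) provides a drift that balances diffusion at $q$. The second provides a drift that preserves $q$ and can be made to dominate diffusion.

Let $\phi_t$ be the flow of the noiseless field $u(t)Z_t$, with $\phi_0=\mathrm{id}$. For a trigonometric polynomial $Z$, each $V_j$ is finite-dimensional. Let $\mathcal A_j$ be the space of families
$$\sum_{i=1}^{I}\varepsilon^iX_i(\varepsilon),$$
where $I$ is independent of $\varepsilon$ and $X_i(\varepsilon)$ stays bounded in $V_{j+i-1}$ as $\varepsilon\to0$.

The next lemma moves the population along $V_j$ at speed of order $\varepsilon^j$, with excursions of order $\varepsilon$.

**Lemma 2.** Let $Z$ be a trigonometric polynomial, and fix $j\ge1$, $N\ge2$, and $G\in V_j$. For small $\varepsilon>0$ there is an input on an interval $[0,T]$, with $T\in2\pi\mathbb N$, such that
$$T=O(\varepsilon^{1-j}),\qquad \|u\|_\infty=O(\varepsilon),\qquad \phi_t=\mathrm{id}+O(\varepsilon)\ \text{ uniformly on }[0,T], \tag{6}$$
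and $\phi_T=\exp(\varepsilon G+\varepsilon R)+O(\varepsilon^N)$ with $R\in\mathcal A_{j+1}$. ♢

Such a flow yields an approximate periodic solution of (1).

**Lemma 3.** Let $Z$, $a$, and $q$ be smooth. Let $u$ be bounded and $T$-periodic with $T\in2\pi\mathbb N$, and put $\tau=DbT$. Suppose that a smooth $p_0$ with unit integral and a number $\varepsilon\le1/2$ satisfy
$$\begin{gathered}\tau\le\varepsilon,\qquad \sup_{t\le T}\|\phi_t-\mathrm{id}\|_{C^3}\le\varepsilon,\qquad \|p_0-q\|_{C^2}\le\varepsilon,\\ \|\phi_T^*p_0-p_0-\tau q''\|_{C^2}\le\varepsilon\tau .\end{gathered} \tag{7}$$
Then there is a $T$-periodic Lipschitz curve $p_t$ in $C^2$, with unit integral, such that
$$\|p_t-q\|_{C^2}\le C\varepsilon,\qquad |\partial_tp-\mathcal L_tp|\le C\varepsilon D.$$
The constant $C$ depends only on $a$ and $q$. ♢

These lemmas, proved in Appendices A and B, lead to the following error bound, proved in Appendix C.

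**Theorem 2.** Let $Z$ be a trigonometric polynomial, let $Z_w\in C^\infty$, and let $n=n(q)<\infty$. For all small $D$ there is a periodic input, of amplitude $O(D^{1/n})$ and period $O(D^{1/n-1})$, such that
$$\limsup_{t\to\infty}\|\rho_t-q\|_1\le CD^{1/n}\quad\text{for every }\rho_0 .$$
For $\rho_0\in L^2$, the same bound holds in $L^2$, and $\rho_t$ converges in $L^2$ at rate $e^{-cDt}$ to a periodic solution that does not depend on $\rho_0$. ♢

Unlike in [1], the period of the input is in general a multiple of the natural period.

## IV. Convergence Analysis and Limits of Population-Level Feedback

### A. Convergence under Degenerate Noise

In the rotating frame, the region where the noise acts sweeps the whole circle once per period. This is enough to make approximate solutions attract true ones. The proof is in Appendix D.

**Theorem 3.** Let $0<m\le M$. There are $\eta_0,c,C>0$, depending only on $Z,Z_w,m,M$, with the following property. Let $D$, $\|u\|_\infty$, and $\eta$ be at most $\eta_0$. Let $p_t$ be a bounded Lipschitz curve of densities in $C^2$ with
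$$m\le p\le M,\qquad |\partial_tp-\mathcal L_tp|\le\eta D.$$
Then any solutions $\rho,\tilde\rho$ of (1) with initial densities in $L^2$ satisfy
$$\|\rho_t-p_t\|_2\le Ce^{-cDt}\|\rho_0-p_0\|_2+C\eta, \tag{8}$$
$$\|\rho_t-\tilde\rho_t\|_2\le Ce^{-cDt}\|\rho_0-\tilde\rho_0\|_2. \tag{9}$$
Moreover, $\limsup_{t\to\infty}\|\rho_t-p_t\|_1\le C\eta$ for every initial density. ♢

This complements [1, Theorem 4], which allows any $D$ and a feedback term but requires $Z_w^2>0$.

### B. A Lower Bound for All Inputs

**Assumption 1.** (a) For every $t$, the function $Z_tq$ is nonconstant. (b) For some $t$, the distribution $(a_tq)''$ is not a scalar multiple of $(Z_tq)'$. ♢

Part (a) holds whenever $q>0$ and $Z$ has a zero. Suppose that (a) holds and (b) fails. Then $(a_tq)''=k(t)(Z_tq)'$ with $k$ continuous, so $q$ itself solves (1) for $u=Dk$. For a trigonometric polynomial $Z$, averaging this identity gives $n(q)=1$. Hence (b) follows from (a) when $n(q)\ge2$.

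**Theorem 4.** Let $Z$ be a trigonometric polynomial, and let $q\in C^1$ be positive and satisfy Assumption 1. For every integer $n$ with $1\le n\le n(q)$, there are $c,D_0>0$ such that
$$\limsup_{t\to\infty}\|\rho_t-q\|_1\ge cD^{1/n}$$
for all $D\le D_0$, all initial densities, and all locally integrable inputs. ♢

The proof is in Appendix E. Together with Theorem 2, it determines the order of the optimal error.

**Corollary 1.** Let the assumptions of Theorem 4 hold, and let $Z_w\in C^\infty$. If $n(q)<\infty$, then for small $D$,
$$cD^{1/n(q)}\le\mathcal E(D)\le CD^{1/n(q)} .$$
If $n(q)=\infty$, then $\mathcal E(D)/D^\alpha\to\infty$ as $D\to0$ for every $\alpha>0$. ♢

**Remark 1.** The Kullback–Leibler divergence satisfies
$$\tfrac12\|\rho-q\|_1^2\le D_{\rm KL}(\rho\|q)\le\|\rho-q\|_2^2/\min q .$$
In the finite-index case of Corollary 1 with $\rho_0\in L^2$, its optimal long-time value therefore has exact order $D^{2/n(q)}$. ♢

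## V. Examples

Let $Z_w\not\equiv0$ be smooth and $Z=\sin\theta+\sin2\theta$. By induction, $S_j=\{k:|k|\le2^{j-1}+1\}$ for $j\ge2$.

Consider the $k$-cluster target $q\propto e^{\cos k\theta}$ with $k\ge3$. Since $1/q$ is not a trigonometric polynomial, (5) forces $J=0$, and
$$n(q)=1+\lceil\log_2(k-1)\rceil .$$
The design of [1] returns the zero input for these targets, because $q'/q$ and $Z$ share no harmonic.

For a wrapped Cauchy density, $1/q$ is a trigonometric polynomial while $q'/q$ has complex poles. Only the second alternative in (5) can then hold.

The table lists several cases; the third target is the one used in [1]. In each row $Z$ has a zero and $n(q)\ge2$, so Corollary 1 applies. Condition (2) fails in every row.

| $Z$ | $q$, up to normalization | Order of $\mathcal E(D)$ |
|---|---|---|
| $\sin\theta+\sin2\theta$ | $e^{\cos3\theta}$ | $D^{1/2}$ |
| $\sin\theta+\sin2\theta$ | $e^{\cos17\theta}$ | $D^{1/5}$ |
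| $\sin\theta+\sin2\theta$ | $(\cosh1-\cos3\theta)^{-1}$ | $D^{1/3}$ |
| $1-\cos\theta$ | $(2-\cos\theta)^{-1}$ | $D^{1/2}$ |
| $\sin\theta$ | $(2-\cos\theta)^{-1}$ | $D^{1/3}$ |

For the last two choices of $Z$, the target $q\propto e^{\cos2\theta}$ is not asymptotically reachable, by Theorem 1.

## VI. Conclusion

Under weak noise, two harmonics in the phase sensitivity function suffice to track every density with the same periodicity. Under the assumptions of Corollary 1, missing harmonics affect the exponent of the error, and feedback cannot change that exponent.

Our results are asymptotic in $D$, and the constants are not explicit. We have not determined the exact rate for targets of infinite index. Nor have we decided whether, in case 1) of Theorem 1, noise that breaks the symmetry of $Z$ enlarges the reachable set.

## Appendix A. Proof of Lemma 2

We use two standard facts about flows.

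**(F1)** Let $Y_t=O(\varepsilon)$ be a smooth vector field on a fixed bounded time interval. Its terminal flow map is $\exp(\Omega_1+\dots+\Omega_{N-1})+O(\varepsilon^N)$. Here $\Omega_1=\int Y_t\,dt$, and $\Omega_i$ is a universal combination of iterated integrals of brackets of length $i$ of the $Y_t$. This is the Magnus expansion [12, Section 4.3]; derivatives are estimated by applying it to the variational equations. For piecewise constant fields it is the Baker–Campbell–Hausdorff formula.

**(F2)** If $\Phi=e^Y+O(\beta)$ and $Y=O(\alpha)$, then $\Phi^\ell=e^{\ell Y}+O(\ell\beta)$ as long as $\ell(\alpha+\beta)$ stays bounded. This is the discrete Gronwall estimate for one-step methods.

By (3) and the definition of $\mathcal A_j$,
$$\varepsilon\mathcal A_{j+1}\subset\mathcal A_j\subset\mathcal A_{j+1},\qquad [\mathcal A_j,\mathcal A_j]\subset\varepsilon\mathcal A_{j+1}. \tag{10}$$
Indeed, $[V_{j+i-1},V_{j+l-1}]\subset V_{j+\max(i,l)}\subset V_{j+i+l-1}$. All durations below are multiples of $2\pi$, so concatenating inputs composes their flows.

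We argue by induction on $j$, for all $N$ at once. For $j=1$, take $u=\varepsilon v_G$ on $[0,2\pi]$. Then $\Omega_1=\varepsilon G$ by (4), and $\Omega_i\in\varepsilon^iV_i$, as required.

Assume the claim for $j$. Call a family of inputs a *block with value* $H$ if it satisfies (6) and its terminal map is
$$\exp(\varepsilon^2H+\varepsilon^2R)+O(\varepsilon^{N+1}),$$
where $H=H(\varepsilon)$ is bounded in $V_{j+1}$ and $R\in\mathcal A_{j+2}$.

*Step 1: Construction of blocks.* Let $X,Y\in V_j$. Take the four inputs given by the induction hypothesis for $\pm X$ and $\pm Y$, with $N+1$ in place of $N$. Repeat each one $k$ times, where $k$ is independent of $\varepsilon$, and concatenate them as a group commutator.

Apply (F1) to the four exponentials and work modulo $\varepsilon^2\mathcal A_{j+2}$.

- The linear terms sum to $k\varepsilon^2z(\varepsilon)$, where $z(\varepsilon)\in V_{j+1}$ is bounded and independent of $k$.
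- The quadratic terms give $k^2\varepsilon^2[X,Y]$, for the appropriate orientation of the commutator.
- All longer brackets vanish, by (10).

We obtain a block with value $k^2([X,Y]+O(1/k))$, where the $O(1/k)$ is uniform in $\varepsilon$.

For $j\ge2$, such brackets span $V_{j+1}$. This follows from (3), because $1\in V_j$, $[1,e^{il\theta}]=il\,e^{il\theta}$, and $[\cos l\theta,\sin l\theta]=l$. For $j=1$ we also need the directions $X\in V_1$. The input $k^2\varepsilon^2v_X$ on $[0,2\pi]$ is a block with value $k^2X$.

Thus, for some basis $\{B_\alpha\}$ of $V_{j+1}$, there are blocks with values $k^2(\pm B_\alpha+O(1/k))$. List these values as $H_1,\dots,H_s$.

*Step 2: Combination of blocks.* The support function of the convex hull of the $H_i/k^2$ differs from that of the $\pm B_\alpha$ by $O(1/k)$ on unit vectors. Fix $k$ so large that this hull contains a ball about $0$ that is independent of $\varepsilon$. Then any $G\in V_{j+1}$ can be written as $G=\sum\lambda_iH_i$ with $0\le\lambda_i(\varepsilon)\le C$.

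For $i=1,\dots,s$ in turn, repeat the $i$th block $\lfloor\lambda_i/\varepsilon\rfloor$ times. By (F2), the $i$th run has terminal map
$$\exp(\varepsilon\lambda_iH_i+\varepsilon R_i)+O(\varepsilon^N),\qquad R_i\in\mathcal A_{j+2}.$$
The rounding error is $\varepsilon^2$ times a bounded element of $V_{j+1}$ and is included in $\varepsilon R_i$. By (F1) and (10), the $s$ runs compose to $\exp(\varepsilon G+\varepsilon R)+O(\varepsilon^N)$ with $R\in\mathcal A_{j+2}$.

The duration is $O(\varepsilon^{-j})$ and the amplitude is $O(\varepsilon)$. Every intermediate flow map consists of at most $s$ complete or partial runs and one partial block. Each of these is $\mathrm{id}+O(\varepsilon)$, so (6) holds for $j+1$. ∎

## Appendix B. Proof of Lemma 3

Let $\zeta=\phi_T^*p_0-p_0-\tau q''$, which has zero integral. For $0\le t\le T$, define
$$\sigma_t=p_0+D\int_0^t(a_sq)''\,ds+\frac tT\zeta,\qquad p_t=(\phi_t)_*\sigma_t .$$
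Since $\int_0^Ta_s\,ds=bT$, we have $\sigma_T=\phi_T^*p_0$. Hence $p_T=p_0$, and $p$ extends periodically.

By (7), $\|\sigma_t-q\|_{C^2}\le C\varepsilon$, and therefore $\|p_t-q\|_{C^2}\le C\varepsilon$. Moreover, $\partial_tp=-u(Z_tp)'+(\phi_t)_*\partial_t\sigma$, so
$$\partial_tp-\mathcal L_tp=D\big[(\phi_t)_*(a_tq)''-(a_tp_t)''\big]+T^{-1}(\phi_t)_*\zeta .$$
Both terms in the bracket are uniformly within $C\varepsilon$ of $(a_tq)''$. The last term is bounded by $2\varepsilon\tau/T=2b\varepsilon D$. ∎

## Appendix C. Proof of Theorem 2

We first construct inputs satisfying (7), with $\varepsilon$ replaced by $CD^{1/n}$.

*Case 1: $G=(q'+J)/q\in V_n$.* Lemma 2 with $j=n$ provides inputs of duration at most $C_0\varepsilon^{1-n}$. Fix $K$ with $K^nb^{n-1}\ge C_0$. Let $T$ be the least multiple of $2\pi$ with $T\ge KD^{1/n-1}$, and take $\varepsilon=\tau=DbT$. Then $\varepsilon$ has order $D^{1/n}$ and $T\ge C_0\varepsilon^{1-n}$.

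Extend the input by zero up to time $T$, and then periodically. Since $(Gq)'=q''$,
$$\phi_T^*q=q+\varepsilon(Gq)'+O(\varepsilon^2)=q+\tau q''+O(\varepsilon\tau).$$
Thus we may take $p_0=q$.

*Case 2: $1/q\in V_{n-1}$.* Here $n\ge2$. Take $\varepsilon=D^{1/n}$, and apply Lemma 2 with $j=n-1$, $G=1/q$, and $N=3$. The duration is at most $C_0\varepsilon^{2-n}$. Extend the input by zero to the least $T\in2\pi\mathbb N$ above this number, and then periodically. Now $\tau=DbT$ has order $\varepsilon^2$, and
$$\phi_T=e^{\varepsilon X}+O(\varepsilon^3),\qquad X=1/q+O(\varepsilon).$$
Set
$$p_0=\lambda\,\frac{1+\tau q'/\varepsilon}{X},$$
where $\lambda=1+O(\varepsilon)$ normalizes the integral. Then $p_0=q+O(\varepsilon)$ and $(\varepsilon Xp_0)'=\lambda\tau q''$. Consequently,
$$\phi_T^*p_0-p_0=\int_0^1(e^{s\varepsilon X})^*(\varepsilon Xp_0)'\,ds+O(\varepsilon^3)=\tau q''+O(\varepsilon\tau).$$

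In both cases, Lemma 3 gives a curve $p$ to which Theorem 3 applies for small $D$, with $m=\frac12\min q$, $M=2\max q$, and $\eta=CD^{1/n}$. This proves the error bounds.

By (9), a power of the period map is a contraction on the complete set of $L^2$ densities. Its unique fixed point is fixed by the period map and gives the periodic solution. The rate follows from (9). ∎

## Appendix D. Proof of Theorem 3

Assume first that $Z$, $Z_w$, and the initial densities are smooth. The solution is then the expected push-forward of its initial density by a smooth stochastic flow [13]. It is smooth in $\theta$ and locally Lipschitz in $t$, which justifies the calculations below.

*Step 1: Energy identity.* Let $r=\partial_tp-\mathcal L_tp$. For (8), take $(f,g,\gamma)=(\rho-p,r,\eta)$. For (9), take $(f,g,\gamma)=(\rho-\tilde\rho,0,0)$. In either case,
$$\partial_tf=\mathcal L_tf-g,\qquad \int f\,d\theta=0,\qquad |g|\le\gamma D.$$
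Put $h=f/p$ and $\xi=ph^2$. The product rule gives
$$\partial_t\xi=\mathcal L_t\xi-2Da_tp(h')^2-rh^2-2gh. \tag{11}$$
With $E=\int\xi\,d\theta$ and $I=\int a_tp(h')^2d\theta$, it follows that
$$\dot E\le-2DI+C\eta DE+C\gamma D\sqrt E. \tag{12}$$

*Step 2: Two kernel estimates.* Choose a smooth $\chi\ge0$, not identically zero, supported in an arc on which $a\ge a_0>0$. Let $\kappa_t(x,y)=\chi(x+t)\chi(y+t)$. Its time average $\bar\kappa$ depends only on $x-y$. For a kernel $w$, put
$$Q[w]=\iint w(x,y)\,(h(x)-h(y))^2\,p(x)p(y)\,dx\,dy .$$
Integrating $h'$ along the translated arc gives $Q[\kappa_t]\le CI$.

For integers $k\neq0$, the numbers $\int\bar\kappa(s)(1-\cos ks)\,ds$ are positive and tend to $\int\bar\kappa>0$. They are therefore bounded away from zero. By Parseval's identity and $p\ge m$, we get $Q[\bar\kappa]\ge c\|h-\bar h\|_2^2$, where $\bar h$ is the mean of $h$. Since $\int ph\,d\theta=0$, we also have $E\le\int p(h-\bar h)^2d\theta$. Hence $Q[\bar\kappa]\ge c_0E$.

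*Step 3: Corrected functional.* The kernel $w_t=\int_0^t(\kappa_s-\bar\kappa)\,ds$ is smooth and periodic in $t$. Define
$$K=Q[w_t]=\iint w_t(x,y)\,\big[\xi(x)p(y)+p(x)\xi(y)-2f(x)f(y)\big]\,dx\,dy .$$
Since $\|f\|_1^2\le E$, we have $|K|\le CE$.

Differentiate $K$ using (11) and the equations for $p$ and $f$. There are three contributions.

- The derivative of $w_t$ gives $Q[\kappa_t]-Q[\bar\kappa]$.
- The terms containing $\mathcal L_t$ are at most $C(|u|+D)E$, after integration by parts onto $w_t$.
- The remaining terms are at most $CD(I+\eta E+\gamma\sqrt E)$.

Therefore
$$\dot K\le C_1I-(c_0-C\eta_0)E+C\gamma\sqrt E .$$
Let $F=E+DK/C_1$. For small $\eta_0$ we have $E/2\le F\le2E$. By (12) and Young's inequality,
$$\dot F\le-cDF+C\gamma^2D .$$
Gronwall's lemma yields (8) and (9).

*Step 4: General data.* Mollify $Z$, $Z_w$, and the initial densities. The constants above can be chosen uniformly, and $r$ changes by $o(1)$ uniformly because the coefficients converge in $C^2$. The laws converge weakly and the $L^2$ norm is lower semicontinuous. Hence (8) and (9) pass to the limit, after halving $\eta_0$.

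The last claim follows because the evolution is nonexpansive in $L^1$ and $L^2$ densities are dense among densities. ∎

## Appendix E. Proof of Theorem 4

Suppose that $\|\rho_t-q\|_1\le\varepsilon$ for all large $t$. After shifting time by a multiple of $2\pi$, this holds for all $t\ge0$. Below, $\varepsilon$ and $D$ are small, and all constants are independent of $u,\rho_0,t,\varepsilon,D$.

*Step 1: Moving frames.* Let $\psi_t$ be diffeomorphisms that depend smoothly on finitely many absolutely continuous parameters. Define the density and the drift in this frame by
$$\mu_t=(\psi_t)_*\rho_t,\qquad Y_t=(\partial_t\psi_t+uZ_t\psi_t')\circ\psi_t^{-1}.$$
If $\psi_t=\mathrm{id}+O(\delta)$, then $\|\mu_t-q\|_1=O(\varepsilon+\delta)$. For each fixed smooth $f$, Itô's formula applied to $f\circ\psi_t$ gives, for almost every $t$,
$$\frac d{dt}\langle f,\mu_t\rangle=\langle Y_tf',\mu_t\rangle+D\langle a_tf'',q\rangle+O(D(\varepsilon+\delta)). \tag{13}$$

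By variation of constants, replacing $\psi_t$ with $e^{-X_t}\circ\psi_t$ changes the drift to
$$\mathrm{Ad}_1Y_t-\int_0^1\mathrm{Ad}_s\dot X_t\,ds. \tag{14}$$
Here $\mathrm{Ad}_s$ is the push-forward of vector fields by $e^{-sX_t}$. Its Taylor expansion in $X_t$ is $\sum_ls^l\mathrm{ad}_{X_t}^l/l!$.

If $\psi_t=e^{-X_t}$ with $X_t$ small in a fixed finite-dimensional space, Taylor's formula also gives
$$\langle f,\mu_t-q\rangle=-\langle X_tf',q\rangle+O(\varepsilon+\|X_t\|^2). \tag{15}$$

*Step 2: The primitive of the input is small.* By Assumption 1(a) and a partition of unity in time, there is a smooth periodic family $f_t$ with $\langle Z_tf_t',q\rangle=1$.

For an absolutely continuous function $U$, take $\psi_t=e^{-U(t)Z_t}$. Since $\mathrm{Ad}_sZ_t=Z_t$, formula (14) gives
$$Y_t=(u-\dot U)Z_t-U\int_0^1\mathrm{Ad}_sZ_t'\,ds. \tag{16}$$

First let $U(t)=\int_{t_0}^tu$ on $[t_0,t_0+1]$, and put $y(t)=\langle f_t,\mu_t-q\rangle$. While $|U|$ is below a small fixed threshold, (13), (15), and (16) give
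$$y=-U+O(\varepsilon+U^2),\qquad |\dot y|\le C(|U|+\varepsilon+D).$$
In particular, $|U|\le2|y|+C\varepsilon$. Gronwall's lemma then gives $|U|\le C(\varepsilon+D)$, so the threshold is never reached.

Now let $\bar u$ equal the mean of $u$ on each interval $[k,k+1)$, and redefine $U(t)=\int_0^t(u-\bar u)$. By the bound just proved, for all $t\ge0$,
$$|U|+|u-\dot U|\le C\delta,\qquad \delta:=\varepsilon+D. \tag{17}$$
We continue with the corresponding frame.

*Step 3: The case $n=1$.* By Assumption 1(b), there are $t_*$ and a smooth $f$ with $\langle Z_{t_*}f',q\rangle=0$ and $\langle a_{t_*}f'',q\rangle=1$. Let $\beta\ge0$ be a narrow periodic bump at $t_*$, and set
$$F_t=\beta(t)\big(f-\langle Z_tf',q\rangle f_t\big).$$
Then $\langle Z_tF_t',q\rangle=0$ for all $t$, and $\langle a_tF_t'',q\rangle$ has positive mean. By (13) and (15)–(17),
$$\frac d{dt}\langle F_t,\mu_t-q\rangle=-U\langle Z_t\,\partial_tF_t'+Z_t'F_t',\,q\rangle+D\langle a_tF_t'',q\rangle+O(\varepsilon+\delta^2).$$
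The first term equals $-U\frac d{dt}\langle Z_tF_t',q\rangle=0$. The left side is the derivative of a bounded function, so averaging over long times gives $D\le C(\varepsilon+\delta^2)$. This is false for $\varepsilon=cD$ when $c$ and $D$ are small.

*Step 4: Test functions.* We use two consequences of finite-dimensional linear algebra.

**(T1)** If $1/q\notin V_j$, the map $Y\mapsto(Yq)'$ is injective on $V_j$. For a basis $\{B_\alpha\}$ of $V_j$, there are then smooth $f_\alpha$ such that $Y=\sum_\alpha\langle Yf_\alpha',q\rangle B_\alpha$ for all $Y\in V_j$.

**(T2)** If $(q'+J)/q\notin V_j$ for all $J$, the distribution $q''$ is not of the form $(Yq)'$ with $Y\in V_j$. There is then a smooth $f$ with $\langle f'',q\rangle=1$ and $\langle Yf',q\rangle=0$ for all $Y\in V_j$.

*Step 5: The case $2\le n\le n(q)$.* Assume $D\le\varepsilon^{n-1}$. We claim that for each $j=1,\dots,n-1$ there is a frame $\psi_t=\mathrm{id}+O(\varepsilon)$ in which
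$$Y_t=\sum_{i=j}^{n-1}\varepsilon^iY_{i,t}+O(\varepsilon^n),\qquad Y_{i,t}\text{ uniformly bounded in }V_i. \tag{18}$$
For $j=1$, expand (16) and use (17), together with $\mathrm{ad}_{Z_t}^lZ_t'\in V_{l+1}$.

Suppose that (18) holds for some $j\le n-2$. Since $j+1<n(q)$, we have $1/q\notin V_j$. With the functions from (T1), define
$$X_t=\sum_\alpha\langle f_\alpha,\mu_t-q\rangle B_\alpha\in V_j .$$
Then $X_t=O(\varepsilon)$ for all $t$. By (13), (18), and $D\le\varepsilon^{j+1}$,
$$\dot X_t-\varepsilon^jY_{j,t}=O(\varepsilon^{j+1}),$$
and this difference lies in $V_j$.

Pass to the frame $e^{-X_t}\circ\psi_t$. By (14), the new drift is
$$Y_t-\dot X_t+\sum_{l=1}^{n}\Big(\frac{\mathrm{ad}_{X_t}^lY_t}{l!}-\frac{\mathrm{ad}_{X_t}^l\dot X_t}{(l+1)!}\Big)+O(\varepsilon^n).$$
The terms of order $\varepsilon^j$ cancel. For $i\ge j$, the operator $\mathrm{ad}_{X_t}$ maps $V_i$ into $V_{i+1}$ with norm $O(\varepsilon)$. This proves (18) for $j+1$.

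Finally, take $j=n-1$. Since $n-1<n(q)$, (T2) provides a test function $f$. By (13) and (18),
$$\frac d{dt}\langle f,\mu_t\rangle=D\langle a_tf'',q\rangle+O(\varepsilon^n).$$
Averaging over long times gives $D\le C_2\varepsilon^n$.

Choose $\varepsilon=(D/(2C_2))^{1/n}$. For small $D$, this choice satisfies $D\le\varepsilon^{n-1}$ and violates the last inequality. Hence $\limsup_{t\to\infty}\|\rho_t-q\|_1\ge\varepsilon$. ∎

## Appendix F. Proof of Theorem 1

*Sufficiency in 1).* By approximation in $L^1$, we may assume that $\log q$ is a trigonometric polynomial with frequencies in $d\mathbb Z$. By Lemma 1 and (3), $G=q'/q$ is a finite sum of iterated brackets of elements of $V_1$, of lengths at most some $\nu$.

For a bracket $B$ of length $l$, the corresponding iterated group commutator, with all times equal to $h$, is $\mathrm{id}+h^lB+O(h^{l+1})$. Take $h=\tau_0^{1/l}$ and compose these commutators. As $\tau_0\to0$, we obtain
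$$\Psi:=e^{X_s}\circ\dots\circ e^{X_1}=\mathrm{id}+\tau_0G+O(\tau_0^{1+1/\nu}).$$
Here $s$ is fixed, and the $X_i=O(\tau_0^{1/\nu})$ lie in a fixed finite-dimensional subspace of $V_1$.

Given a small $\eta>0$, we make the following choices in order.

1. Choose a smooth $\hat a$ with mean $b$ and $\|\hat a-a\|_{C^2}\le\eta$.
2. Fix a small $\tau_0$, depending on $\hat a$, $q$, and $\eta$.
3. Let $\ell=\lceil\tau_0/(2\pi sbD)\rceil$ and $T=2\pi s\ell$. For $i=1,\dots,s$, apply $v_{X_i}/\ell$ during $\ell$ natural periods, and repeat with period $T$. Then $\|u\|_\infty\le C_\eta D$.
4. Choose a Fourier partial sum $\hat Z$ of $Z$ that contains all frequencies of the $X_i$ and satisfies $C_\eta\|\hat Z-Z\|_{C^1}\le\eta$. This is possible because $Z\in C^2$.

By (4), the flow of $u\hat Z_t$ over one natural period of stage $i$ is $e^{X_i/\ell}+O(\ell^{-2})$. Let $D\to0$. By (F2), the terminal map tends to $\Psi$ in every $C^r$ norm, the intermediate maps eventually lie within $C\tau_0^{1/\nu}$ of the identity in $C^3$, and $\tau\to\tau_0$.

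Since $(Gq)'=q''$, condition (7) holds for small $D$ with $p_0=q$ and $\varepsilon=C\tau_0^{1/\nu}$. This constant $C$ is independent of $\tau_0$ and $\hat Z$.

Apply Lemma 3 with the coefficients $\hat Z$ and $\hat a$. If $\tau_0$ was chosen small enough, it gives $p$ with $\|p_t-q\|_{C^2}\le\eta$ and residual at most $\eta D$. Restoring $Z$ and $a$ changes the residual by at most
$$|u|\,\big|\big((Z-\hat Z)_t\,p\big)'\big|+D\big|\big((a-\hat a)_t\,p\big)''\big|\le C\eta D,$$
where $C$ depends only on $q$. Theorem 3 now gives $\limsup_{t\to\infty}\|\rho_t-q\|_1\le C\eta$ for every $\rho_0$, with $C$ independent of $\eta$.

*Necessity in 1).* If $Z$ and $a$ are $2\pi/d$-periodic, uniqueness in law shows that the solution starting from the uniform density stays $2\pi/d$-periodic under every input. Such densities form a closed subset of $L^1$.

*Sufficiency in 2).* The condition means that $n(q)\le3$. The inputs constructed in Appendix C depend on $a$ only through $b$. Apply Lemma 3 to them with $\hat a$ as above, and then restore $a$. For small $D$ the residual is at most $C\eta D$, and Theorem 3 gives $\limsup_{D\to0}\mathcal E(D)\le C\eta$. Since $\eta$ is arbitrary, $q$ is asymptotically reachable.

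*Necessity in 2).* Suppose that the condition fails, so that (T1) and (T2) both apply to the Lie algebra $V_2$. As in Appendix E, suppose that $\|\rho_t-q\|_1\le\varepsilon$ for all $t\ge0$.

For small $X\in V_2$, the operator $\int_0^1\mathrm{Ad}_s\,ds$ is invertible on $V_2$. We can therefore solve
$$\int_0^1\mathrm{Ad}_s\dot X_t\,ds=u\,\mathrm{Ad}_1Z_t,\qquad X_0=0,$$
in $V_2$, for as long as $\|X_t\|$ stays below a small fixed threshold. By (14), the drift vanishes in the frame $e^{-X_t}$. Integrating (13) and comparing with (15) gives
$$-\langle X_tf',q\rangle=D\int_0^t\big[\langle a_sf'',q\rangle+O(\varepsilon+\|X_s\|)\big]\,ds+O(\varepsilon+\|X_t\|^2).$$

With the functions from (T1), this yields $\|X_t\|\le C(\varepsilon+Dt)$. The frame therefore exists while $\varepsilon+Dt$ is below a fixed constant. With the function from (T2), it yields, for such $t\in2\pi\mathbb N$,
$$bDt\le C\varepsilon+C(\varepsilon+Dt)^2 .$$

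Fix a small $\delta>0$ and take $\varepsilon=\delta^2$. For $D\le\delta/(2\pi)$, choose $t\in2\pi\mathbb N$ with $Dt\in[\delta,2\delta]$. The last inequality gives $b\delta\le C\delta^2$, which is false for small $\delta$. Hence $\mathcal E(D)\ge\delta^2$ for all small $D$. ∎

## References

[1] K. Ito, H. Kume, and H. Ishii, "Distribution control of stochastic oscillators via periodic feedforward and population-level feedback," arXiv:2507.21441, 2025.

[2] B. Monga and J. Moehlis, "Phase distribution control of a population of oscillators," *Physica D*, vol. 398, 2019.

[3] K. Kuritz, S. Zeng, and F. Allgöwer, "Ensemble controllability of cellular oscillators," *IEEE Control Syst. Lett.*, vol. 3, no. 2, 2019.

[4] Y. Kato, A. Zlotnik, J.-S. Li, and H. Nakao, "Optimization of periodic input waveforms for global entrainment of weakly forced limit-cycle oscillators," *Nonlinear Dyn.*, vol. 105, 2021.

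[5] J.-S. Li, I. Dasanayake, and J. Ruths, "Control and synchronization of neuron ensembles," *IEEE Trans. Autom. Control*, vol. 58, no. 8, 2013.

[6] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM J. Control Optim.*, vol. 58, 2020.

[7] A. Glutsyuk and L. Rybnikov, "On families of differential equations on two-torus with all phase-lock areas," *Nonlinearity*, vol. 30, 2017.

[8] W. Liu, "An approximation algorithm for nonholonomic systems," *SIAM J. Control Optim.*, vol. 35, no. 4, 1997.

[9] F. Jean and D. Prandi, "Complexity of control-affine motion planning," *SIAM J. Control Optim.*, vol. 53, no. 2, 2015.

[10] C. Villani, "Hypocoercivity," *Mem. Amer. Math. Soc.*, vol. 202, no. 950, 2009.

[11] H. Dietert, F. Hérau, H. Hutridurga, and C. Mouhot, "Quantitative geometric control in linear kinetic theory," arXiv:2209.09340, 2022.

[12] K. Beauchard, J. Le Borgne, and F. Marbach, "On expansions for nonlinear systems, error estimates and convergence issues," arXiv:2012.15653, 2020.

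[13] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.
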